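# Exactly Two Maximal Well-founded Semantics for Disjunctive Logic Programs under Substitution-closed Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Many extensions of the well-founded semantics to disjunctive logic programs are known, and they disagree. One way to select a semantics is to start from the five program transformations of Brass and Dix, add further transformations, and take the weakest invariant semantics. We determine how far this method can go. We consider finite propositional programs, and added transformations that replace a subprogram in any context and are closed under substitution of negation-free formulas for atoms. The method then yields continuum many consistent semantics, each contained in one of exactly two maximal ones. The first adds Wang and Zhou's elimination of s-implications, restricted to facts. The second adds a rule of contraposition. The two contradict each other on a program of five rules. Within this class, consistency alone forces agreement with the well-founded semantics on normal programs and preservation of stable models, and it can be tested on one fixed program. We also give bottom-up procedures for both semantics, and show that the classification of transformations fails without closure under substitution.

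## 1 Introduction

Disjunctive logic programs combine default negation with indefinite information. For normal programs, the standard account of skeptical reasoning is the well-founded semantics [19]. For disjunctive programs there are many candidates, among them STATIC [16], D-WFS [4], the argumentation-based WFDS [20], the semantics of Alcântara, Damásio and Pereira [1], partial equilibrium logic [8], and the well-founded state of non-deterministic approximation fixpoint theory [11]. Comparisons such as [5, 12, 21] relate particular candidates. They do not say which other candidates are possible, or whether there is a strongest one.

The transformation-based approach makes these questions precise. Brass and Dix define D-WFS as the weakest semantics invariant under five elementary transformations. Wang and Zhou [21] observe that D-WFS misses an intuitive conclusion of a two-rule program, and they add a transformation that recovers it. This step can be repeated whenever another example appears. We ask which transformations can be added without producing a contradiction, and where the process ends.

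We answer this for *schemata*. A schema replaces one subprogram by another in any context, and its atoms may be replaced by arbitrary negation-free formulas. A *calculus* is any set of schemata, used together with the five transformations. We do not assume that a schema preserves stable models or the well-founded model. For finite propositional programs we prove the following.

1. There are two types of schemata, each defined by a truth-table condition. A calculus admits a consistent semantics if and only if all its schemata have the first type or all have the second (Theorem 6.1). Every other calculus is inconsistent on one fixed program with five rules. For finite calculi, consistency is coNP-complete.

2. Each type is generated by a single transformation (Theorem 4.1). For the first it is the *Elimination of s-implications of facts*, a special case of Wang and Zhou's transformation. For the second it is *Contraposition*, a special case of Wong's rule S-HYP [22]. We compute the resulting semantics $\mathcal S_s$ and $\mathcal S_c$ bottom-up (Theorems 5.1 and 5.2).

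3. Calculi define continuum many consistent semantics (Proposition 7.1). All of them agree with the well-founded semantics on normal programs and with the generalized closed world assumption (GCWA) [15] on positive programs, and all are sound for stable models (Corollary 6.2).

Thus the semantics $\mathcal S_L$ of any consistent calculus $L$ satisfies
$$
\text{D-WFS}\subseteq\mathcal S_L\subseteq\mathcal S_s
\qquad\text{or}\qquad
\text{D-WFS}\subseteq\mathcal S_L\subseteq\mathcal S_c .
$$
This has three consequences for the choice of a semantics within this class.

1. There is no strongest semantics. On one program, $\mathcal S_c$ derives an atom and $\mathcal S_s$ derives its negation.
2. Once Wang and Zhou's example is accepted, there is a strongest semantics, namely $\mathcal S_s$. Every further schema is either derivable from its transformations or inconsistent with them.
3. Agreement with the well-founded model need not be postulated. It follows from consistency on disjunctive programs.

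The closest earlier work on general classes of transformations concerns stable models [3, 9, 10, 22]. There the intended semantics is known in advance. Our necessity proof substitutes into a schema that fails a truth-table test. This is the method of Post-completeness arguments, and the result has the same form as Makinson's theorem on the two maximal consistent normal modal logics [14].

Closure under substitution is a real restriction. Our substitutions distribute default negation over conjunction, as nested expressions do [13] and STATIC does not [6]. Proposition 7.2 shows that transformations of the two types can be mixed consistently when this closure is dropped. We use no theorem of [21], and we show in Section 6 that its unrestricted transformation is inconsistent.

Section 2 fixes notation. Section 3 defines calculi and the two transformations, and Section 4 describes these by truth tables. Section 5 computes the two semantics. Section 6 proves the classification, Section 7 examines its scope, and Section 8 concludes.

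## 2 Preliminaries

Atoms come from a fixed countably infinite alphabet. A *program* is a finite set of rules
$$
A\leftarrow B,\ \mathit{not}\,C,
$$
where $A,B,C$ are finite sets of atoms and $A\neq\emptyset$. The head $A$ is a disjunction. The body is the conjunction of the atoms in $B$ and the default negations of the atoms in $C$. A rule $A\leftarrow$ is a *fact*. A program is *normal* if all heads are singletons, *positive* if every $C$ is empty, and *negative* if every $B$ is empty. We write $\mathit{head}(P)$ for the set of atoms in the heads of $P$.

The *reduct* $P^Y$ consists of the rules $A\leftarrow B$ obtained from those rules of $P$ with $C\cap Y=\emptyset$. Its set of minimal models is $\mathrm{mm}(P,Y)$. This set is nonempty, and its members are subsets of $\mathit{head}(P)$. A *stable model* is a set $Y\in\mathrm{mm}(P,Y)$.

A *pure disjunction* is a disjunction of atoms or a disjunction of negative literals. The next definition follows [4, 21].

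**Definition 1.** A *BD-semantics* assigns to each program $P$ a set $\mathcal S(P)$ of pure disjunctions that is closed under adding disjuncts, contains $A$ for every fact $A\leftarrow$ of $P$, and contains $\mathit{not}\,a$ for every $a\notin\mathit{head}(P)$.

The set $\mathcal S(P)$ is *inconsistent* if it contains a disjunction together with the complements of all its literals. The semantics is *consistent* if no $\mathcal S(P)$ is inconsistent. We write $\mathcal S\subseteq\mathcal S'$ if the inclusion holds for every program.

Every equivalence relation $\sim$ on programs has a weakest invariant BD-semantics. Its value at $P$ is obtained by adding disjuncts to the members of
$$
\{A\mid (A\leftarrow)\in P'\text{ for some }P'\sim P\}\ \cup\ \{\mathit{not}\,a\mid a\notin\mathit{head}(P')\text{ for some }P'\sim P\}. \tag{1}
$$

The transformations of Brass and Dix [4] are as follows.

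- **Unfolding.** Replace a rule $A\leftarrow b,B,\mathit{not}\,C$ by all rules $A\cup(A'\setminus\{b\})\leftarrow B\cup B',\mathit{not}\,(C\cup C')$, where $A'\leftarrow B',\mathit{not}\,C'$ is in the program and $b\in A'$.
- **Elimination of tautologies.** Delete a rule with $A\cap B\ne\emptyset$.
- **Elimination of nonminimal rules.** Delete a rule whose head and body contain the head and body, respectively, of another rule.
- **Positive reduction.** Delete a body literal $\mathit{not}\,d$ if $d$ occurs in no head.
- **Negative reduction.** Delete $A\leftarrow B,\mathit{not}\,C$ if there is a fact $A'\leftarrow$ with $A'\subseteq C$.

They generate an equivalence relation $\sim_0$, whose weakest invariant BD-semantics is D-WFS. Positive reduction on $d$ changes neither $\mathit{head}(P)$ nor any reduct $P^Y$ with $d\notin Y$. In particular, it preserves $P^Y$ for all $Y\subseteq\mathit{head}(P)$.

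We use two published results about a normal program $P$. First, D-WFS$(P)$ contains every literal true in the well-founded model [4]. Second, if $T$ is the set of true atoms of that model and $U$ is the set of atoms that are not false, then [18]
$$
T\subseteq U,\qquad \mathrm{mm}(P,U)=\{T\},\qquad \mathrm{mm}(P,T)=\{U\}. \tag{2}
$$

A pair $(X,Y)$ *satisfies* $P$ if $X$ is a model of $P^Y$. Unlike an SE-model [17], the pair need not have $X\subseteq Y$, and $Y$ need not be a model of $P$. We say that $P$ *entails* $Q$ if every pair satisfying $P$ satisfies $Q$. Throughout, $V$ is a finite nonempty set containing the atoms under discussion.

**Definition 2.** A *table* over $V$ is a set $R\subseteq2^V\times2^V$ that contains $(V,\emptyset)$ and is closed under enlarging the second coordinate. Its *column* at $Y$ is $R[Y]=\{X\mid(X,Y)\in R\}$. We put $D(R)=R[V]$.

The pairs satisfying $P$ form a table $R_P$, and we write $D(P)$ for $D(R_P)$. Thus $D(P)$ is the set of models of the negation-free rules of $P$, and it contains every column. For $X\neq V$, the rule
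$$
\rho(X,Y):\qquad V\setminus X\leftarrow X,\ \mathit{not}\,(V\setminus Y)
$$
is violated exactly by the pairs $(X,Y')$ with $Y'\subseteq Y$. Hence every table is the table of a program. Similar countermodel rules are used in [7].

Let $R^\uparrow$ be the closure of $R$ under enlarging the first coordinate, and call $R$ *monotone* if $R=R^\uparrow$. An atom $a$ is *idle* in a monotone table $R$ if $(X,Y)\in R$ implies $(X\setminus\{a\},Y)\in R$. Equivalently, $a$ lies in no minimal member of a column. For $U\subseteq V$ put
$$
R/U=\{(X,Y)\mid(X,Y\cap U)\in R\}.
$$

The next lemma restates the basic properties of the five transformations [3, 4] in the form we need.

**Lemma 2.1.**

1. *$R_P^\uparrow=R_Q^\uparrow$ if and only if $P$ and $Q$ are connected by the first three transformations and their inverses.*
2. *If $R_P$ is monotone and all atoms outside $U$ are idle, then $P$ is $\sim_0$-equivalent to a program with table $R_P/U$ whose heads lie in $U$.*
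3. *If $\mathrm{mm}(P,Y)=\mathrm{mm}(Q,Y)$ for every $Y$ that contains a member of $D(P)$, then $P\sim_0Q$.*

*Proof.* (1) The two eliminations preserve the table. Let $Q$ result from $P$ by unfolding $b$ in a rule $r$. Then $P$ entails $Q$. Suppose that $X\in\mathrm{mm}(Q,Y)$ and that $(X,Y)$ violates $r$. Then $b\in X$, and $b$ is not in the head of $r$. By minimality, $(X\setminus\{b\},Y)$ violates a rule $r'$ of $Q$ whose head meets $X$ exactly in $b$. No new rule has $b$ in its head, so $r'\in P$. But then $(X,Y)$ violates the resolvent of $r$ and $r'$, which belongs to $Q$. This contradiction shows that Unfolding preserves every $\mathrm{mm}(P,Y)$.

Conversely, treat the atoms $b$ one at a time: delete all tautologies, then unfold every positive body occurrence of $b$. This yields a negative program. Delete its nonminimal rules. Each remaining rule is a positive clause, "$X$ meets $A$ or $Y$ meets $C$". A monotone Boolean function has a unique representation by positive clauses none of which contains another. So the result depends only on $R_P^\uparrow$.

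(2) The negative program just constructed has no idle atom in a head. Apply Positive reduction to all atoms outside $U$.

(3) Taking $Y=V$ shows that $D(P)$ and $D(Q)$ have the same minimal members. If $Y$ contains none of them, both programs entail the fact $V\setminus Y\leftarrow$, which can be added by (1). Inverse Negative reduction then adds $v\leftarrow\mathit{not}\,(V\setminus Y)$ for every $v\in V$. This turns the columns at subsets of $Y$ into $\{V\}$ and changes no others. Do this for all such $Y$, and apply (1). ∎

By (1), entailed rules may be added freely. We may therefore identify a table with any program that has this table.

## 3 Transformation-based Semantics

Two examples show different ways in which D-WFS can be strengthened.

**Example 3.1** (Wang and Zhou [21]). A traveler is in London or Paris. Unless he is in Paris, he is in Berlin or London:
$$
P_1=\{\,l\vee p\leftarrow;\quad b\vee l\leftarrow\mathit{not}\,p\,\}.
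$$
Whenever the second rule applies, the fact already gives $l$. So one would like to derive $\mathit{not}\,b$.

**Example 3.2.** One of two roads is blocked, and there is a way through if either road is not blocked:
$$
P_2=\{\,u\vee v\leftarrow;\quad q\leftarrow\mathit{not}\,u;\quad q\leftarrow\mathit{not}\,v\,\}.
$$
Nothing supports both roads being blocked, so one would like to derive $q$.

Each example suggests a transformation.

- **Elimination of s-implications of facts.** Delete $A\leftarrow B,\mathit{not}\,C$ if the program contains a different rule $A'\leftarrow$ with $A'\subseteq A\cup C$.
- **Contraposition.** If the program contains $A'\leftarrow a_1,\dots,a_n$, where $n\ge1$, and contains $A\leftarrow B,\mathit{not}\,a_i,\mathit{not}\,C$ for every $i$, add $A\leftarrow B,\mathit{not}\,A',\mathit{not}\,C$.

Let $\sim_s$ and $\sim_c$ be the equivalence relations generated by $\sim_0$ together with the first and the second transformation, respectively. Let $\mathcal S_s$ and $\mathcal S_c$ be their weakest invariant BD-semantics.

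The first transformation deletes the second rule of $P_1$, so $\mathit{not}\,b\in\mathcal S_s(P_1)$. For $P_2$, Lemma 2.1(1) lets us add $e\leftarrow u,v$ with a new atom $e$. Contraposition adds $q\leftarrow\mathit{not}\,e$. We remove $e\leftarrow u,v$ again and apply Positive reduction. Hence $q\in\mathcal S_c(P_2)$.

We now define the class of transformations to be classified. A *substitution* $\sigma$ maps a finite nonempty set $W$ of atoms to formulas built from atoms of $V$ by $\wedge$ and $\vee$. For a program $Q$ over $W$, the program $\sigma Q$ is obtained by substituting and multiplying out, as for nested expressions [13]. Conjunctions in heads and disjunctions in bodies split a rule into several rules, and $\mathit{not}$ obeys De Morgan's laws. For instance, substituting $u\wedge v$ for $a$ in $q\leftarrow\mathit{not}\,a$ gives the last two rules of $P_2$.

Put $h(X)=\{a\in W\mid X\models\sigma(a)\}$. Then
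$$
(X,Y)\text{ satisfies }\sigma Q\iff(h(X),h(Y))\text{ satisfies }Q. \tag{3}
$$
The maps $h:2^V\to2^W$ arising in this way are exactly the inclusion-preserving maps with $h(\emptyset)=\emptyset$ and $h(V)=W$. We call them *substitution maps*.

**Definition 3.** A *schema* is a pair $(Q,Q')$ of programs. An *instance* of it replaces $P\cup\sigma Q$ by $P\cup\sigma Q'$, or conversely, for any program $P$ and substitution $\sigma$. A *calculus* $L$ is any set of schemata. The equivalence relation generated by its instances and $\sim_0$ is $\sim_L$. The weakest BD-semantics invariant under $\sim_L$ is $\mathcal S_L$. The calculus is *consistent* if $\mathcal S_L$ is consistent.

The empty calculus gives D-WFS. The next section shows that $\mathcal S_s$ and $\mathcal S_c$ also have the form $\mathcal S_L$.

## 4 An Alternative Definition of the Two Calculi

Each of the two transformations leaves a certain part of the table unchanged.

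**Definition 4.** A pair $(X,Y)$ is

- *s-tested* for $P$ if $K\subseteq X\cap Y$ for some $K\in D(P)$;
- *c-tested* for $P$ if $Y\in D(P)$.

Let $t\in\{s,c\}$. We write $P\approx_tQ$ if every pair that satisfies one of the two programs and is $t$-tested for that program also satisfies the other. A schema $(Q,Q')$ *has type $t$* if $Q\approx_tQ'$.

A schema may have both types or neither. Every pair $(K,V)$ with $K\in D(P)$ is tested in both senses. Hence $P\approx_tQ$ means that $D(P)=D(Q)$ and that the two tables agree on all $t$-tested pairs.

**Lemma 4.1.** *If $Q\approx_tQ'$, then $P\cup\sigma Q\approx_tP\cup\sigma Q'$ for all $P$ and $\sigma$.*

*Proof.* Let $h$ be the map of $\sigma$. Since $h(V)=W$, equation (3) shows that $h$ sends $D(P\cup\sigma Q)$ into $D(Q)$. Since $h$ preserves inclusion, it sends pairs that are $t$-tested for $P\cup\sigma Q$ to pairs that are $t$-tested for $Q$. The same holds for $Q'$. Now apply (3). ∎

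Taking $\sigma$ to fix the atoms of $Q$ and $Q'$ shows that $\approx_t$ does not depend on the choice of $V$.

**Theorem 4.1.** *Let $t\in\{s,c\}$. If $P\approx_tQ$, then $P\sim_tQ$. Moreover, if $L$ is the set of all schemata of type $t$, then $\sim_L$ equals $\sim_t$.*

*Proof.* Suppose that $(X,Y)\in R_P$ is not $t$-tested, that $X\ne V$, and that $R_P$ contains no $(X,Y')$ with $Y'\subsetneq Y$. Then $Y\ne V$. Adding $\rho(X,Y)$ removes only this pair and leaves $D(P)$ unchanged. We show that this addition preserves $\sim_t$.

*Case 1: $t=s$.* No member of $D(P)$ lies in $X\cap Y$, so $P$ entails the fact $V\setminus(X\cap Y)\leftarrow$. After adding it, we can add $\rho(X,Y)$ by the inverse of the Elimination of s-implications of facts.

*Case 2: $t=c$.* Since $Y\notin D(P)$, the program entails $V\setminus Y\leftarrow Y$. It also entails $\rho(X,Y\setminus\{a\})$ for each $a\in Y$. From these rules Contraposition yields $\rho(X,Y)$, with $A'=C=V\setminus Y$. If $Y=\emptyset$, inverse Negative reduction does so instead.

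Repeating this step transforms $R_P$ into the least table containing the $t$-tested pairs of $R_P$. If $P\approx_tQ$, this table is the same for both programs. This proves the first assertion. With Lemma 4.1, it also shows that $\sim_L$ is contained in $\sim_t$.

For the converse, we check that each application of the defining transformation is itself a schema of type $t$. Suppose that the program contains a fact $A'\leftarrow$ with $A'\subseteq A\cup C$, and that $(X,Y)$ is s-tested. Then $X\cap Y$ meets $A'$, so $X$ meets $A$ or $Y$ meets $C$. Thus the pair satisfies the deleted rule.

For Contraposition, let $(X,Y)$ satisfy $P$, with $Y\in D(P)$ and $Y\cap(A'\cup C)=\emptyset$. Then some $a_i$ is not in $Y$, so $A\leftarrow B$ already belongs to $P^Y$. Thus the pair satisfies the added rule. ∎

Negative reduction has both types, because it changes no column at a set containing a member of $D(P)$. So to prove that a property is invariant under $\sim_t$, it suffices to consider three kinds of steps: steps preserving $R_P^\uparrow$, steps $P\approx_tQ$, and Positive reduction in either direction.

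## 5 Bottom-up Computation

The definition (1) allows transformations to be used in both directions and to introduce new atoms. Consistency of $\mathcal S_s$ and $\mathcal S_c$ therefore needs proof. We obtain it by computing both semantics.

### 5.1 The Residual Table

For a table $R$, let $\mathrm{cl}(R)$ be the least monotone table $T\supseteq R$ closed under the following rule:

> $(*)$ If $X$ contains a member of $D(R)$, and $(X,Y\cup K)\in T$ for every minimal $K\in D(R)$ with $K\subseteq X$, then $(X,Y)\in T$.

It is computed from $R^\uparrow$ by alternately adding all consequences of $(*)$ and enlarging first coordinates. It depends only on $R^\uparrow$, and $D(\mathrm{cl}(R))=D(R^\uparrow)$. Hence every table between $R^\uparrow$ and $\mathrm{cl}(R)$ has closure $\mathrm{cl}(R)$.

**Lemma 5.1.**

1. *$R\sim_s\mathrm{cl}(R)$.*
2. *If $R\approx_sR'$, then $\mathrm{cl}(R)=\mathrm{cl}(R')$.*
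3. *An atom idle in $R^\uparrow$ is idle in $\mathrm{cl}(R)$.*
4. *If $R$ is monotone and every minimal member of $D(R)$ is a subset of $U$, then $\mathrm{cl}(\mathrm{cl}(R)/U)=\mathrm{cl}(R/U)$.*

*Proof.* (1) Let $T$ be a monotone table between $R^\uparrow$ and $\mathrm{cl}(R)$, and let $(X,Y)$ meet the premise of $(*)$. Add all $(X,Y')$ with $Y'\supseteq Y$. If such a pair is s-tested, then $Y'\supseteq Y\cup K$ for one of the sets $K$ in $(*)$, so the pair was already in $T$. Thus the step satisfies $\approx_s$. Enlarge first coordinates and repeat.

(2) Let $(X,Y)\in R'$. Each pair $(X,Y\cup K)$ in $(*)$ is in $R'$ and is s-tested, so it is in $R$. Hence $R'\subseteq\mathrm{cl}(R)$. Since $D(R)=D(R')$, the claim follows by symmetry.

(3) If $a$ is idle in $R^\uparrow$, then $\{(X,Y)\mid(X\setminus\{a\},Y)\in\mathrm{cl}(R)\}$ is a monotone table that contains $R$ and is closed under $(*)$. So it contains $\mathrm{cl}(R)$.

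(4) Let $H$ consist of the pairs $(X,Y)$ such that $Y\not\subseteq U$ or $(X,Y)\in\mathrm{cl}(R/U)$. This is a monotone table containing $R$. Suppose that $Y\subseteq U$ and that $(X,Y)$ meets the premise of $(*)$ for $R$ in $H$. All the pairs $(X,Y\cup K)$ in that premise lie in $\mathrm{cl}(R/U)$. There is at least one, so $X\in D(R/U)$. Every minimal $K'\in D(R/U)$ with $K'\subseteq X$ contains one of these sets $K$. Hence $(*)$ for $R/U$ gives $(X,Y)\in H$.

Therefore $\mathrm{cl}(R)\subseteq H$. It follows that $R/U\subseteq\mathrm{cl}(R)/U\subseteq\mathrm{cl}(R/U)$, which proves the claim. ∎

For a program $P$ and $U\subseteq V$, define
$$
N_P(U)=\mathrm{cl}(R_P^\uparrow/U),\qquad
\Phi(U)=\{a\in V\mid a\text{ is not idle in }N_P(U)\}.
$$
The minimal members of $D(N_P(U))$ are the members of $\mathrm{mm}(P,U)$, so these are subsets of $\Phi(U)$.

Write $U\rhd U'$ if $\Phi(U)\subseteq U'\subseteq U$. In that case Lemma 5.1(4) gives
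$$
N_P(U')=\mathrm{cl}(N_P(U)/U'). \tag{4}
$$
By Lemma 5.1(3), $\Phi(U')\subseteq\Phi(U)$. Thus $U\rhd U'$ implies $U'\rhd\Phi(U)$. Starting from any $V\rhd U'$, we obtain
$$
V\supseteq U'\supseteq\Phi(V)\supseteq\Phi(U')\supseteq\Phi^2(V)\supseteq\cdots. \tag{5}
$$

**Definition 5.** Let $U^*$ be the limit of the decreasing sequence $V,\Phi(V),\Phi^2(V),\dots$. The *residual table* of $P$ is $N_P(U^*)$.

The set $U^*$ does not depend on $V$. An unused atom lies in no minimal model of a reduct, so it varies freely in both coordinates of every table in the construction.

**Theorem 5.1.** *A positive disjunction belongs to $\mathcal S_s(P)$ if and only if it meets every member of $\mathrm{mm}(P,U^*)$. A literal $\mathit{not}\,a$ belongs to $\mathcal S_s(P)$ if and only if $a\notin U^*$. The semantics $\mathcal S_s$ is consistent.*

*Proof.* By (4) and Lemmas 2.1(2) and 5.1(1), $P$ is $\sim_s$-equivalent to its residual table. That table entails each fact meeting all members of $\mathrm{mm}(P,U^*)$, and all atoms outside $U^*$ are idle in it. This proves both "if" directions.

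Next we show that the residual table is invariant under $\sim_s$. Take $V$ large enough for the whole derivation. A step that preserves $R_P^\uparrow$ or satisfies $\approx_s$ preserves $N_P(V)$, by Lemma 5.1(2). By (4), it preserves the whole construction.

Suppose that $P$ and $Q$ differ by Positive reduction on $d$. Then $V\rhd V\setminus\{d\}$ for both programs. By (5), both limits can be computed starting from $V\setminus\{d\}$. On subsets of this set, $N_P$ and $N_Q$ agree.

The residual table determines $U^*$ and $\mathrm{mm}(P,U^*)$. So let $P'\sim_sP$. Every fact of $P'$ meets all members of $\mathrm{mm}(P',U^*)=\mathrm{mm}(P,U^*)$. Every atom outside $\mathit{head}(P')$ is idle in $N_{P'}(V)$ and therefore lies outside $U^*$. This proves both "only if" directions.

Consistency follows because the members of $\mathrm{mm}(P,U^*)$ are subsets of $\Phi(U^*)=U^*$. ∎

### 5.2 Recurrent Minimal Models

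Define
$$
\mathcal O_0=2^V,\qquad\mathcal O_{n+1}=\bigcup_{Y\in\mathcal O_n}\mathrm{mm}(P,Y).
$$
These families are nonempty and decreasing. Their limit $\mathcal O(P)$ is the greatest family $\mathcal O$ with $\mathcal O\subseteq\bigcup_{Y\in\mathcal O}\mathrm{mm}(P,Y)$, and it does not depend on $V$. Iterations of this kind are familiar from stable classes [2] and from the model-theoretic construction of STATIC [6]. We need the fact that this one matches Contraposition exactly.

**Theorem 5.2.** *A positive disjunction belongs to $\mathcal S_c(P)$ if and only if it meets every member of $\mathcal O(P)$. A literal $\mathit{not}\,a$ belongs to $\mathcal S_c(P)$ if and only if $a$ lies in no member of $\mathcal O(P)$. The semantics $\mathcal S_c$ is consistent.*

The proof uses the following lemma.

**Lemma 5.2.** *Let $\mathcal O\subseteq2^V$ be nonempty. Suppose that $\mathrm{mm}(P,Y)\cup\mathrm{mm}(Q,Y)\subseteq\mathcal O$ whenever $Y$ contains a member of $\mathcal O$, and that $\mathrm{mm}(P,Y)=\mathrm{mm}(Q,Y)$ for $Y\in\mathcal O$. Then $P\sim_cQ$.*

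*Proof.* Let $V'=V\cup\{e\}$, where $e$ is new. Define a table over $V'$ by
$$
T_P=\{(V',Y)\mid Y\subseteq V'\}\ \cup\ \{(X,Y)\mid X\in\mathcal O,\text{ and }Y=V'\text{ or }(X,Y\cap V)\in R_P^\uparrow\}.
$$
Then $D(T_P)=D(T_Q)=\mathcal O\cup\{V'\}$, and the two tables have the same columns at these sets. So $T_P\approx_cT_Q$.

Let $T'_P$ be the least monotone table over $V'$ that contains all pairs satisfying $P$ and all pairs $(X,V')$ with $X\in\mathcal O$. Lemma 2.1(3) gives $T_P\sim_0T'_P$. The atom $e$ is idle in $T'_P$, and $T'_P/V$ is the table $R_P^\uparrow$ taken over $V'$. Hence $T'_P\sim_0P$. The same holds for $Q$. ∎

*Proof of Theorem 5.2.* Let $R_n$ be the least monotone table containing the pair $(\bigcup\mathcal O_{n+1},\emptyset)$ and all pairs $(X,Y)$ with $Y\in\mathcal O_n$ and $X\in\mathrm{mm}(P,Y)$. Then $R_0=R_P^\uparrow$.

If $Y$ contains a member of $\mathcal O_n$, the minimal members of $R_n[Y]$ lie in $\mathcal O_{n+1}$. If $Y\in\mathcal O_n$, they are exactly the members of $\mathrm{mm}(P,Y)$. So Lemma 5.2, with $\mathcal O=\mathcal O_{n+1}$, gives $R_n\sim_cR_{n+1}$. For large $n$, the table $R_n$ entails every fact meeting all members of $\mathcal O(P)$, and the atoms outside $\bigcup\mathcal O(P)$ are idle in it. This proves both "if" directions.

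Now let $Q$ arise from $P$ by a step of one of the three kinds listed at the end of Section 4. Members of $\mathcal O(P)$ belong to $D(P)$ and are subsets of $\mathit{head}(P)$. Hence
$$
\mathrm{mm}(Q,Y)=\mathrm{mm}(P,Y)\quad\text{for all }Y\in\mathcal O(P). \tag{6}
$$
So $\mathcal O(P)\subseteq\mathcal O(Q)$, and equality follows by symmetry. For every $P'\sim_cP$, each member of $\mathcal O(P)$ therefore meets all facts of $P'$ and lies in $\mathit{head}(P')$. This proves both "only if" directions. Consistency follows because $\mathcal O(P)$ is nonempty. ∎

**Example 5.1.** For $P_1$ we have $\mathrm{mm}(P_1,\{l\})=\{\{l\},\{b,p\}\}$. Both sets belong to $\mathcal O(P_1)$, so $\mathit{not}\,b\notin\mathcal S_c(P_1)$.

For $P_2$ we have $\mathrm{mm}(P_2,U)=\{\{u\},\{v\}\}$ whenever $u,v\in U$. Hence $u,v\in U^*$, and $q\notin\mathcal S_s(P_2)$.

**Example 5.2.** Let $P_3$ be
$$
a\vee b\leftarrow;\qquad a\leftarrow\mathit{not}\,a;\qquad b\leftarrow\mathit{not}\,b;\qquad z\leftarrow\mathit{not}\,a;\qquad z\leftarrow\mathit{not}\,b.
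$$
Here $\mathcal O(P_3)=\{\{a,z\},\{b,z\}\}$, so $z\in\mathcal S_c(P_3)$.

On the other hand, $(*)$ yields $(\{a\},\{b\})$ and $(\{b\},\{a\})$, and then $(\{a,b\},\emptyset)$. The least monotone table containing these three pairs contains $R_{P_3}$ and is closed under $(*)$. The atom $z$ is idle in it, so $\mathit{not}\,z\in\mathcal S_s(P_3)$.

### 5.3 Stable and Well-founded Models

Call $(T,U)$ a *rigid pair* of $P$ if $U\in\mathrm{mm}(P,T)$ and $T$ is the only member of $\mathrm{mm}(P,U)$ contained in $U$. A set $T$ is a stable model exactly when $(T,T)$ is rigid. By (2), the well-founded model of a normal program gives a rigid pair.

**Proposition 5.1.** *If $P\sim_sQ$ or $P\sim_cQ$, then $P$ and $Q$ have the same rigid pairs.*

*Proof.* Let $(T,U)$ be rigid for $P$. Then $T,U\in\mathcal O(P)$, so (6) settles the case of $\sim_c$.

For $\sim_s$, steps preserving $R_P^\uparrow$ preserve rigidity. So does Positive reduction in either direction, since $T\subseteq U\subseteq\mathit{head}(P)$. Let $P\approx_sQ$. A pair $(X,U)$ with $X\subseteq U$ that satisfies either program is s-tested, with $K=X$. Thus $P^U$ and $Q^U$ have the same models inside $U$, and all of them contain $T$.

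Any model $X\subseteq U$ of $P^T$ or $Q^T$ is one of these models. Hence $(X,T)$ is s-tested, with $K=T$. So $P^T$ and $Q^T$ also have the same models inside $U$. ∎

## 6 Classification of Consistent Calculi

Let $J=\{k_0,k_1,k_2\}$, with indices taken modulo 3. Let $Z$ be the program
$$
k_0\vee k_1\vee k_2\leftarrow;\qquad k_i\leftarrow\mathit{not}\,k_i,\ \mathit{not}\,k_{i+1}\quad(i=0,1,2),
$$
and put $P_0=Z\cup\{x\leftarrow\mathit{not}\,x\}$. We can now state the main theorem.

**Theorem 6.1.** *For every calculus $L$, the following are equivalent.*

- *(a) Some consistent BD-semantics is invariant under $\sim_L$.*
- *(b) $\mathcal S_L(P_0)$ is consistent.*
- *(c) All schemata of $L$ have type $s$, or all schemata of $L$ have type $c$.*
- *(d) The relation $\sim_L$ is contained in $\sim_s$ or in $\sim_c$.*

We need two lemmas. The first shows how an arbitrary schema can be used to remove pairs from a table.

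**Lemma 6.1.** *Let $(Q,Q')$ or $(Q',Q)$ belong to $L$, and let $R'\subseteq R$ be tables. Suppose that a substitution map $h$ sends every pair of $R$ to a pair satisfying $Q$, and every pair of $R\setminus R'$ to a pair violating $Q'$. Then $R\sim_LR'$.*

*Proof.* Let $\sigma$ be a substitution with map $h$. A union of programs has the intersection of their tables. So (3) gives
$$
R=R\cap R_{\sigma Q}\ \sim_L\ R\cap R_{\sigma Q'}=R'\cap R_{\sigma Q'}\ \sim_L\ R'\cap R_{\sigma Q}=R'. \qquad∎
$$

The second lemma shows that any failure of (c) lets us add a rule with an arbitrary head, provided $Z$ is present.

**Lemma 6.2.** *Suppose that $L$ contains a schema that is not of type $c$ and a schema that is not of type $s$. Let $N$ be a program, $G$ a finite nonempty set of atoms, and $w$ an atom, none of which involves an atom of $J$. If $N$ entails $G\leftarrow\mathit{not}\,G$, then*
$$
Z\cup N\ \sim_L\ Z\cup N\cup\{w\leftarrow\mathit{not}\,G\}.
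$$

*Proof.* After exchanging the two sides of a schema if necessary, Definition 4 provides the following. The two schemata may coincide.

- A schema $(Q_1,Q_1')$ over $W_1$ and a pair $(X_1,Y_1)$ that satisfies $Q_1$ and violates $Q_1'$, with $Y_1\in D(Q_1)$.
- A schema $(Q_2,Q_2')$ over $W_2$, a pair $(X_2,Y_2)$ that satisfies $Q_2$ and violates $Q_2'$, and a set $K\in D(Q_2)$ with $K\subseteq X_2\cap Y_2$.

Let $V$ contain $J$, $G$, $w$ and the atoms of $N$. We transform the table of $Z\cup N$ in three steps.

*Step 1.* If $Y\cap J=\{k_i\}$, the only minimal model of $Z^Y$ is $\{k_{i+1}\}$. If $|Y\cap J|\ge2$, the minimal models are the three singletons. If $Y\cap J=\emptyset$, every model contains $J$.

Let $R_1$ consist of all pairs $(V,Y)$ and all pairs $(X,Y)$ that satisfy $Z\cup N$ and have $|X\cap J|=1$. Every member of $D(Z\cup N)$ meets $J$, and $Z$ and $N$ share no atom. So Lemma 2.1(3) gives $Z\cup N\sim_0R_1$. Every $(X,Y)\in R_1$ has the property
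$$
X\cap J=\{k_{j+1}\}\ \Longrightarrow\ Y\cap J=\{k_j\}\ \text{ or }\ |Y\cap J|\ge2. \tag{7}
$$

*Step 2.* For $i=0,1,2$ in turn, use the substitution map
$$
h(S)=\begin{cases}
\emptyset&\text{if }S\cap J=\emptyset,\\
Y_1&\text{if }S\cap J=\{k_i\},\\
X_1&\text{if }S\cap J=\{k_{i+1}\},\\
W_1&\text{otherwise.}
\end{cases}
$$
By (7), the image of a pair of $R_1$ either has first coordinate $W_1$ or is one of $(X_1,Y_1)$, $(X_1,W_1)$ and $(Y_1,W_1)$. All of these satisfy $Q_1$.

The pairs with $X\cap J=\{k_{i+1}\}$ and $Y\cap J=\{k_i\}$ have image $(X_1,Y_1)$, which violates $Q_1'$. Deleting them leaves a table, so Lemma 6.1 applies. After the three deletions we have
$$
R_2=\{(X,Y)\in R_1\mid X=V\text{ or }|Y\cap J|\ge2\}.
$$

*Step 3.* Now use
$$
h(S)=\begin{cases}
\emptyset&\text{if }S\cap J=\emptyset,\\
K&\text{if }|S\cap J|=1\text{ and }S\cap G=\emptyset,\\
X_2&\text{if }|S\cap J|=1\text{ and }S\cap G\ne\emptyset,\\
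Y_2&\text{if }|S\cap J|\ge2\text{ and }S\cap G=\emptyset,\\
W_2&\text{if }|S\cap J|\ge2\text{ and }S\cap G\ne\emptyset.
\end{cases}
$$
This is a substitution map because $K\subseteq X_2\cap Y_2$.

Let $(X,Y)\in R_2$ with $X\ne V$. If $Y$ meets $G$, the image is $(K,W_2)$ or $(X_2,W_2)$, and it satisfies $Q_2$. If $Y$ does not meet $G$, then $X$ does, since $N$ entails $G\leftarrow\mathit{not}\,G$. The image is then $(X_2,Y_2)$, which satisfies $Q_2$ and violates $Q_2'$. Lemma 6.1 deletes the pairs of this second kind.

The resulting table consists of the pairs $(V,Y)$ and the pairs satisfying $Z\cup N$ with
$$
|X\cap J|=1,\qquad|Y\cap J|\ge2,\qquad Y\cap G\ne\emptyset.
$$
Every pair with $Y\cap G\neq\emptyset$ satisfies $w\leftarrow\mathit{not}\,G$. So the same three steps, applied to $N\cup\{w\leftarrow\mathit{not}\,G\}$ in place of $N$, give the same table. ∎

*Proof of Theorem 6.1.* Condition (a) implies (b) because $\mathcal S_L$ is the weakest invariant BD-semantics. Theorem 4.1 shows that (c) implies (d). Theorems 5.1 and 5.2 show that (d) implies (a).

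Suppose that (c) fails, and let $w,z$ be new atoms. Then
$$
\begin{aligned}
P_0&\sim_LZ\cup\{x\leftarrow\mathit{not}\,x;\ \ w\leftarrow\mathit{not}\,x\}\\
&\sim_LZ\cup\{x\leftarrow\mathit{not}\,x,\mathit{not}\,z;\ \ w\leftarrow\mathit{not}\,x\}\\
&\sim_LZ\cup\{x\leftarrow\mathit{not}\,x,\mathit{not}\,z;\ \ z\leftarrow\mathit{not}\,x,\mathit{not}\,z;\ \ w\leftarrow\mathit{not}\,x\}\\
&\sim_LZ\cup\{z\leftarrow\mathit{not}\,x,\mathit{not}\,z;\ \ w\leftarrow\mathit{not}\,x\}\\
&\sim_LZ\cup\{z\leftarrow\mathit{not}\,x,\mathit{not}\,z;\ \ w\leftarrow\}.
\end{aligned} \tag{8}
$$
The first step is Lemma 6.2 with $G=\{x\}$. The second is inverse Positive reduction. The third and fourth are Lemma 6.2 with $G=\{x,z\}$, used forwards and backwards. The last is Positive reduction.

Hence $w\in\mathcal S_L(P_0)$. Since $w\notin\mathit{head}(P_0)$, also $\mathit{not}\,w\in\mathcal S_L(P_0)$. So (b) fails. ∎

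**Corollary 6.1.** *Among the consistent semantics of the form $\mathcal S_L$, exactly two are maximal, namely $\mathcal S_s$ and $\mathcal S_c$, and each of the others is contained in one of them. In this class, $\mathcal S_s$ is the greatest semantics deriving $\mathit{not}\,b$ from $P_1$, and $\mathcal S_c$ is the greatest deriving $q$ from $P_2$. No member of the class derives both.*

*Proof.* Both semantics belong to the class, by Theorems 4.1, 5.1 and 5.2. The inclusions follow from Theorem 6.1(d) and (1). The remaining claims follow from the derivations in Section 3 and from Example 5.1. ∎

**Corollary 6.2.** *Let $L$ be a consistent calculus. Then $\sim_L$ preserves stable models, and every member of $\mathcal S_L(P)$ is true in all stable models of $P$. For normal $P$, the literals in $\mathcal S_L(P)$ are those true in the well-founded model. For positive $P$, the positive disjunctions and negative literals in $\mathcal S_L(P)$ are those true in all minimal models, as under the GCWA.*

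*Proof.* By Theorem 6.1 and Proposition 5.1, a rigid pair $(T,U)$ of $P$ is rigid for every $P'\sim_LP$. So stable models are preserved. Moreover, each fact of $P'$ meets $T$, and $U\subseteq\mathit{head}(P')$. By (1), this gives soundness for stable models, for the well-founded model of a normal program, and for the minimal models of a positive program.

The reverse inclusion for normal programs holds because $\mathcal S_L$ contains D-WFS. For positive programs it follows from Lemma 2.1: entailed facts can be added, and an atom in no minimal model is idle in $R_P^\uparrow$. ∎

**Corollary 6.3.** *Deciding whether a finite calculus is consistent is coNP-complete.*

*Proof.* The witnesses listed at the start of the proof of Lemma 6.2 certify that (c) fails, and they can be checked in polynomial time.

For hardness, take a CNF formula $\varphi$ and a new atom $f$. Let $Q$ contain, for each clause of $\varphi$, the positive rule expressing the disjunction of that clause with $f$. Let $Q'=Q\cup\{f\leftarrow\}$. If $\varphi$ is unsatisfiable, the two tables are equal. Otherwise $D(Q)\ne D(Q')$, so the schema $(Q,Q')$ has neither type. ∎

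**Example 6.1.** The derivation (8) also explains why we restricted Wang and Zhou's transformation to facts. Under their definition, $v\leftarrow g,\mathit{not}\,g$ is an s-implication of the tautology $v\vee g\leftarrow g$, so it can be added to any program. Suppose that the only rule with $g$ in its head is $g\leftarrow\mathit{not}\,G$, where $g\in G$. Unfolding then turns the added rule into $v\leftarrow\mathit{not}\,G$.

This supplies all three uses of Lemma 6.2 in (8), without $Z$ and without substitution. Hence every BD-semantics invariant under the five transformations and the unrestricted Elimination of s-implications is inconsistent on $\{x\leftarrow\mathit{not}\,x\}$. This is closely related to the characterization of stable models by Unfolding and the elimination of tautologies and contradictions [3].

## 7 The Scope of the Classification

Although only two of the consistent semantics $\mathcal S_L$ are maximal, there are many others.

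**Proposition 7.1.** *There are $2^{\aleph_0}$ distinct consistent semantics of the form $\mathcal S_L$.*

*Proof.* There are countably many schemata, which gives the upper bound.

For a prime $p$, let $J_p=\{k_0,\dots,k_{p-1}\}$, with indices modulo $p$, and let $V_p=J_p\cup\{x,e\}$. Let $Q_p$ be the least table over $V_p$ containing
$$
(\{k_{i+1}\},\{k_i\})\ \ (0\le i<p),\qquad(\{k_0\},\{x\}),\qquad(\{x\},J_p).
$$
Define $Q_p'$ in the same way, with $(\{x\},V_p)$ in place of the last pair. The schema $(Q_p,Q_p')$ has type $c$. So for every set $\Pi$ of primes, the calculus $L=\{(Q_p,Q_p')\mid p\in\Pi\}$ is consistent. We show for each prime $q$ that $\mathit{not}\,x\in\mathcal S_L(Q_q)$ if and only if $q\in\Pi$.

*Case 1: $q\in\Pi$.* Replace $Q_q$ by $Q_q'$. By Lemma 2.1(3), we may pass to the least monotone table $R$ containing $Q_q'$ and $(J_q,\emptyset)$. The atom $e$ is idle in $R$, and $x$ is idle in $R/(V_q\setminus\{e\})$. Two applications of Lemma 2.1(2) give $\mathit{not}\,x$.

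*Case 2: $q\notin\Pi$.* We claim that every $P\sim_LQ_q$ satisfies
$$
\{k_{i+1}\}\in\mathrm{mm}(P,\{k_i\})\ \text{ for all }i\text{ modulo }q,\qquad\{x\}\in\mathrm{mm}(P,J_q).
$$
These conditions imply $J_q\subseteq\mathit{head}(P)$ and $\{k_i\}\in D(P)$. So the five transformations and their inverses preserve them.

Consider an instance of $(Q_p,Q_p')$, where $p\ne q$, with substitution $\sigma$ and map $h$. By Lemma 4.1, it preserves the columns at the sets $\{k_i\}$. If $h(J_q)=V_p$, it also preserves the column at $J_q$.

Suppose that $h(J_q)\ne V_p$. Both sides of the instance entail $\sigma Q_p$, so all pairs $(h(\{k_{i+1}\}),h(\{k_i\}))$ belong to $Q_p$. None of their coordinates is $V_p$, so all are singletons. None is $\{x\}$, which occurs in no column at a singleton. These pairs therefore form a closed walk of length $q$ on the directed cycle of length $p$, which is impossible.

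This proves the claim. Hence $x\in\mathit{head}(P)$ for every $P\sim_LQ_q$. ∎

Closure under substitution cannot be omitted from Theorem 6.1. Call Contraposition with $n=1$ *unary*. It adds $q\leftarrow\mathit{not}\,b$ to $\{b\leftarrow a;\ q\leftarrow\mathit{not}\,a\}$, and the pair $(\emptyset,\{a\})$ shows that this step is not of type $s$. The pair $(\{p\},\{l\})$ shows that deleting the second rule of $P_1$ is not of type $c$. Nevertheless, the two transformations are compatible when used only as written.

**Proposition 7.2.** *Let $\sim$ be the equivalence relation generated by $\sim_s$ and unary Contraposition, without closure under substitution. Its weakest invariant BD-semantics is consistent.*

*Proof.* Fix $P$. Call $(X,Y)$ *firm for $U$* if $Y\subseteq U$, the set $X$ is minimal in $N_P(U)[Y]$, and $X\cap Y$ contains a member of $\mathrm{mm}(P,U)$. A firm pair cannot first enter the closure by $(*)$, since it would be one of its own premises. By minimality, it cannot enter by enlarging a first coordinate. Hence $X\in\mathrm{mm}(P,Y)$.

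Put $\mathcal A_0=2^V$ and $U_n=\bigcup\mathcal A_n$. Let $\mathcal A_{n+1}$ consist of all $X$ such that $(X,Y)$ is firm for $U_n$, for some union $Y$ of members of $\mathcal A_n$. We prove by induction that
$$
\mathrm{mm}(P,U_n)\subseteq\mathcal A_{n+1}\subseteq\mathcal A_n. \tag{9}
$$
This is clear for $n=0$. Assume it for $n$. By Lemma 5.1(4),
$$
R_P^\uparrow[Y]\subseteq N_P(U_n)[Y]\subseteq N_P(U_{n+1})[Y]\qquad\text{for }Y\subseteq U_{n+1}.
$$
Also, each member of $\mathrm{mm}(P,U_{n+1})$ contains a member of $\mathrm{mm}(P,U_n)$. So every pair firm for $U_{n+1}$ is firm for $U_n$, and $\mathcal A_{n+2}\subseteq\mathcal A_{n+1}$.

Now let $X\in\mathrm{mm}(P,U_{n+1})$. The three columns above coincide at $Y=U_{n+1}$. Moreover, $X$ contains a member of $\mathrm{mm}(P,U_n)$, which lies in $U_{n+1}$ by (9). Thus $(X,U_{n+1})$ is firm for $U_n$. So $X\in\mathcal A_{n+1}$, and $X\subseteq U_{n+1}$. The same pair is then firm for $U_{n+1}$, and $X\in\mathcal A_{n+2}$. This proves (9).

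The limit $\mathcal A$ is therefore nonempty. With $U=\bigcup\mathcal A$, it has two properties:

1. every member of $\mathrm{mm}(P,U)$ contained in $U$ belongs to $\mathcal A$;
2. every $X\in\mathcal A$ occurs in a pair $(X,Y)$ that is firm for $U$, where $Y$ is a union of members of $\mathcal A$.

We show that these properties, with $\mathcal A$ fixed, are invariant under $\sim$. They imply $\mathcal A\subseteq D(P)$ and $U\subseteq\mathit{head}(P)$. Call $(X,Y)$ *relevant* if $X\subseteq U$ and $Y$ is a union of members of $\mathcal A$. By property 1, the premises of $(*)$ for a relevant pair are relevant. So the relevant part of $R_P^\uparrow$ determines the relevant part of $N_P(U)$.

Steps preserving $R_P^\uparrow$ leave this part unchanged, and so does Positive reduction. So does unary Contraposition with premise $A'\leftarrow a$, because a union of members of $D(P)$ that misses $A'$ also misses $a$.

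Finally, let $P\approx_sQ$. As in Proposition 5.1, $P^U$ and $Q^U$ have the same models inside $U$. Suppose that a relevant pair $(X,Y)$ satisfies $Q$. Then $X$ is such a model, and each premise $(X,Y\cup K)$ of $(*)$ is s-tested and satisfies $Q$. So each satisfies $P$, and $(X,Y)\in N_P(U)$. By symmetry, $N_P(U)$ and $N_Q(U)$ have the same relevant part.

Thus a fixed $X\in\mathcal A$ is a minimal model of some reduct of every $P'\sim P$. It meets every fact of $P'$ and lies in $\mathit{head}(P')$. By (1), the semantics is consistent. ∎

## 8 Conclusion

We have classified the sets of substitution-closed replacement schemata that can be added consistently to the transformations of Brass and Dix, for finite propositional programs. Every such set is derivable from the Elimination of s-implications of facts or from Contraposition. The resulting semantics $\mathcal S_s$ and $\mathcal S_c$ are the only maximal consistent semantics defined by such calculi. Both extend the well-founded semantics and the GCWA, both can be computed bottom-up, and they contradict each other. Within this class, choosing a strongest semantics amounts to choosing between Examples 3.1 and 3.2.

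The classification does not cover transformations with global side conditions on the rest of the program, beyond those of Brass and Dix. Nor does it cover weaker forms of substitution, for which Proposition 7.2 shows that new combinations can arise. The case in which only disjunctions may be substituted is the natural one for STATIC, and we do not know how many maximal consistent calculi it has.
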